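# Treewidth and the Best Cycle Basis Markov Chain for the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zero-field Ising partition function is a weighted sum over even subgraphs, and each basis of the cycle space defines a Markov chain that samples them. Streib and Streib proved that on the $n$-vertex toroidal grid, at small edge weight, every basis needs $2^{\Omega(\sqrt n)}$ steps to mix. We study how far that theorem can be extended and how far its bound can be raised.

For planar graphs with bounded degrees and face lengths, at small fixed edge weight, we show that the best basis has mixing time $2^{\Theta(\mathrm{tw}+\log n)}$, where $\mathrm{tw}$ is the treewidth. The lower bound $2^{\Omega(\mathrm{tw})}$ extends to every fixed surface and includes the torus theorem. The upper bound uses a nonlocal basis, and this is necessary: on certain planar graphs, at sufficiently small edge weight, it mixes in polynomial time while all moves of bounded length need time $n^{\Omega(\log n)}$. Finally, every graph whose cycle space is spanned by cycles of bounded length has a fundamental basis that mixes in time $2^{O(\sqrt n)}$ at every fixed temperature.

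## 1 Introduction

Jerrum and Sinclair [14] approximated the partition function of the ferromagnetic Ising model by sampling subgraphs from its high-temperature expansion. In zero field only even subgraphs contribute, each with weight $\lambda$ per edge. Their chain nevertheless visits subgraphs with odd vertices, as does the worm process [7]. Streib and Streib [20] proposed a way to avoid this: fix a basis of the cycle space and add one basis element at a time.

Their results are negative. For small $\lambda$, all fundamental bases of grids are slow, and all bases of the 2-dimensional toroidal grid are slow. They suggest that adding a short cycle to a basis might restore rapid mixing. Related bottlenecks have since been found for lattice gauge theories on tori [16, 19].

On a planar graph, the basis of face boundaries gives Glauber dynamics on the dual. For the square grid, whose outer face is long, Ganguly and Gheissari [11] recently proved that this chain mixes in polynomial time. For planar graphs with faces of bounded length, the cutwidth method of Berger, Kenyon, Mossel and Peres [2] gives the bound $n^{O(\mathrm{tw})}$.

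Here we optimize over all bases. For planar graphs with bounded degrees and face lengths, and small $\lambda$, we find the logarithm of the optimal mixing time up to a constant factor. In particular, a rapidly mixing basis exists exactly when the treewidth is $O(\log n)$. Glauber dynamics does not attain this optimum. We also show that the exponent $\sqrt n$ of [20] is the largest possible among graphs whose cycle space is spanned by cycles of bounded length.

Section 2 collects background and Section 3 states the results. Section 4 proves the lower bounds for all bases, and Section 5 constructs fast bases. Section 6 treats local moves, and Section 7 lists open questions.

## 2 Preliminaries

**2.1 The Ising model.** Throughout, $G=(V,E)$ is a connected simple graph that is not a tree, with $n$ vertices and $m$ edges. We identify subgraphs with edge sets and ignore isolated vertices. A walk also stands for the set of edges it uses an odd number of times. Let $\mathcal E$ be the set of subgraphs with all degrees even. For $\lambda\in(0,1]$, put
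$$\pi(Y)=\lambda^{|Y|}/Z\qquad (Y\in\mathcal E).$$
When $\lambda=\tanh\beta$, the constant $Z$ is the Ising partition function up to an explicit factor. Call a nonempty connected even subgraph a *polymer*. We use three standard facts.

* **(F1)** If $X\in\mathcal E$, then $\pi(Y\supseteq X)\le\lambda^{|X|}$, because $Y\mapsto Y\setminus X$ is injective on this event.
* **(F2)** In any graph, the subgraphs with a given set of odd vertices have total weight at most that of the even subgraphs. The ratio is the expectation of a product of spins.
* **(F3)** If all degrees are at most $\Delta$, then at most $\Delta^j$ polymers with $j$ edges contain a given vertex, since each has an Euler tour.

An even subgraph also has no more vertices than edges. Several results use the range of $\lambda$ considered in [20, Theorem 3.1]:
$$\text{all degrees are at most }\Delta,\qquad \Delta\ge3,\qquad \lambda\le \Delta^{-3}/2. \tag{2.1}$$

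**2.2 Cycle bases and tree decompositions.** Under symmetric difference $\oplus$, the set $\mathcal E$ is a vector space over $\mathbb F_2$ of dimension $m-n+1$. As in [20], a *cycle basis* is any basis of this space. A spanning tree $T$ gives a *fundamental* basis, consisting of the cycles $C_e\subseteq T+e$ for $e\notin T$. We set $C_e=\emptyset$ for $e\in T$.

A *tree decomposition* assigns bags of vertices to the nodes of a tree, so that each edge lies in a bag and the bags containing any one vertex form a subtree. The *treewidth* $\mathrm{tw}(G)$ is the least possible size of the largest bag, minus one. The *tree-length* $\mathrm{tl}(G)$ [9] is the least possible value of the largest $G$-distance between two vertices of a bag.

A *bramble* is a family of connected vertex sets, any two of which have connected union.

**THEOREM 2.1** (Seymour and Thomas [18]). *There is a bramble in $G$ such that every set of at most $\mathrm{tw}(G)$ vertices is disjoint from one of its members.*

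**2.3 Markov chains.** Let $P$ be a lazy chain, reversible with respect to $\pi$. Its *mixing time* $\tau$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every state. The chain is *rapidly mixing* if $\tau$ is polynomial in $n$. The following bounds are standard [15, Chapters 7 and 12].

**THEOREM 2.2.** *If $\pi(S)\le1/2$ and $Q(S)=\sum_{Y\in S,\,Y'\notin S}\pi(Y)P(Y,Y')$, then $\tau\ge\pi(S)/(4Q(S))$. The mixing time is at least half the diameter of the transition graph. If the spectral gap is $\gamma$, then $\tau=O(\gamma^{-1}\ln(4/\min\pi))$.*

## 3 Algorithm and Results

**3.1 The chains.** We allow the chain of [20] to use any nonempty set of *moves* $\mathcal B\subseteq\mathcal E$. From state $Y$, the chain $\mathcal M(\mathcal B)$ picks a uniform $B\in\mathcal B$ and goes to $Y\oplus B$ with probability $\frac12\min(1,\pi(Y\oplus B)/\pi(Y))$. Otherwise it stays put. Write $\tau(\mathcal B)$ for its mixing time, and $\tau^*(G)$ for the minimum of $\tau(\mathcal B)$ over cycle bases.

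The Dirichlet form of the chain is $\mathcal D(f)/(4|\mathcal B|)$, where
$$\mathcal D(f)=\sum_{B\in\mathcal B}\sum_{Y\in\mathcal E}\min\big(\pi(Y),\pi(Y\oplus B)\big)\big(f(Y)-f(Y\oplus B)\big)^2 .$$
Since $\min\pi\ge(\lambda/2)^m$, Theorem 2.2 shows that for a basis $\mathcal B$,
$$\operatorname{Var}_\pi(f)\le\kappa\,\mathcal D(f)\ \text{ for all }f\quad\Longrightarrow\quad\tau(\mathcal B)=O\big(\kappa m^2\ln(2/\lambda)\big). \tag{3.1}$$

**3.2 Our results.** On a surface, large treewidth alone makes every basis slow. Bounds on face lengths always include the outer face.

**THEOREM 3.1.** *Let $G$ be cellularly embedded in a closed surface of Euler genus $g$, with all faces of length at most $\ell$. Under (2.1), every cycle basis $\mathcal B$ satisfies*
$$\tau(\mathcal B)\ge\tfrac18\,\lambda^{\ell+1-\mathrm{tw}(G)/(8g+16)} .$$

The toroidal grid of side $s$ has treewidth at least $s$, so this gives the torus theorem of [20] for all $\lambda\le1/128$. The next theorem needs no embedding.

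**THEOREM 3.2.** *Given $G$, one can construct in polynomial time a cycle basis $\mathcal B$ whose elements have $O(\mathrm{tl}(G)+\log n)$ edges and which, under (2.1), satisfies*
$$\tau(\mathcal B)\le\lambda^{-O(\mathrm{tl}(G)+\log n)} .$$
*The implied constants are absolute.*

In the plane the two bounds meet.

**COROLLARY 3.1.** *Fix $\ell$, $\Delta\ge 3$ and $\lambda\le\Delta^{-3}/2$. For plane graphs with degrees at most $\Delta$ and face lengths at most $\ell$, as $n\to\infty$,*
$$\log\tau^*(G)=\Theta(\mathrm{tw}(G)+\log n).$$
*Hence a family of such graphs has rapidly mixing cycle bases if and only if its treewidth is $O(\log n)$.*

Neither the bound on faces nor the restriction on $\lambda$ can simply be dropped. The square grid has a rapidly mixing basis [11], and at $\lambda=1$ every basis is rapidly mixing.

Our third theorem limits lower bounds that hold for all bases. It applies at every temperature and with no bound on degrees.

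**THEOREM 3.3.** *Let $\mathcal C$ be a set of cycles of length at most $\ell$ that spans $\mathcal E$, and let $A=\min\big(n\ell,\sum_{C\in\mathcal C}|C|^2\big)$. Then $G$ has a fundamental basis $\mathcal B$ such that, for all $\lambda\in(0,1]$,*
$$\tau(\mathcal B)=O\big(m^3\ln(2/\lambda)\,\lambda^{-8\sqrt A-9}\big).$$

We have $A=O(n)$ whenever $\ell$ is bounded. For the toroidal grid, the faces and two cycles of length $\sqrt n$ give $A\le18n$.

The exponent $\sqrt{n\ell}$ is sharp. Let $\Sigma_s$ be the surface of a cube of side $s$, tiled by unit squares. It has $6s^2+2$ vertices and treewidth at least $s$. Subdividing each edge into $p$ edges replaces $\lambda$ by $\lambda^p$, and gives $\ell=4p$ and $n=\Theta(ps^2)$. If $\lambda^p\le1/128$ and $s$ is large, Theorem 3.1 yields $\tau^*\ge\lambda^{-\Omega(ps)}=\lambda^{-\Omega(\sqrt{n\ell})}$.

Next, the long moves in Theorem 3.2 cannot be avoided.

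**THEOREM 3.4.** *There are $\lambda_0>0$ and plane graphs $G_h$, for large odd $h$, with degrees at most $5$, all faces of length $4$ and $\log n=\Theta(h)$, such that for each fixed $\lambda\le\lambda_0$:*

1. *some cycle basis with elements of $O(h)$ edges is rapidly mixing;*
2. *every set of moves with at most $h/2$ edges each has mixing time $n^{\Omega(\log n)}$.*

Part 2 covers single-site Metropolis dynamics on the dual graph, even with global spin flips, since such flips do not change $Y$. So a nonlocal basis can be superpolynomially faster than Glauber dynamics.

Finally, for general graphs the remedy suggested in [20] can require very many extra moves.

**COROLLARY 3.2.** *For all $k\ge0$ and $s\ge16$ there is a planar graph with $n=(k+1)(6s^2+2)$ vertices, maximum degree $4$ and cycle space spanned by 4-cycles, with the following property. For $\lambda\le1/128$, every set of at most $\dim\mathcal E+k$ moves has mixing time at least $\frac18\lambda^{5-s/16}$.*

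Thus adding $o(n/\log^2n)$ moves to a basis does not always suffice for rapid mixing.

**3.3 Techniques and consequences.** The torus proof in [20] finds a 4-cycle that the basis can only reach "from the outside", and then uses the magnetization to define a bottleneck. We keep the first idea. To define inside and outside on an arbitrary embedded graph we use a bramble, and we replace the magnetization by a parity invariant.

For Theorem 3.2, we shorten long cycles as in Dehn's algorithm for hyperbolic groups [12]. We then build a basis that can carry out each shortening at small cost. Theorem 3.3 combines Baker's layer shifting [1] with the canonical paths of [14, 7, 13]. Theorem 3.4 adapts the recursive majority bottleneck of [2].

Graphs of logarithmic diameter have tree-length $O(\log n)$, and so do graphs of bounded Gromov hyperbolicity [6]. By Theorem 3.2, bounded-degree graphs of either kind have rapidly mixing bases for each fixed $\lambda$ satisfying (2.1).

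## 4 Lower Bounds for All Bases

We first show that a certain kind of parity function forces slow mixing, and then build one from a bramble. Assume (2.1) throughout this section, and fix an integer $t\ge1$.

**4.1 A parity bottleneck.** For $W,Y\in\mathcal E$, let $Y_W$ be the union of the components of $Y$ that share a vertex with $W$.

**LEMMA 4.1.** *If $|W|\le t$, then $\pi(|Y_W|>t)\le\lambda^{t/4}$. If $|W|>t$, then $\sum_Y\min(\pi(Y),\pi(Y\oplus W))\le\lambda^{t/4}$.*

*Proof.* Condition (2.1) gives $\lambda\le1/54$. Hence $\lambda^{1/4}<1/2$ and $2e\Delta\lambda\le2^{2/3}e\lambda^{2/3}\le\lambda^{1/4}$.

Suppose $|W|\le t<j$. Reveal $Y_W$ by a search that starts from the vertices of $W$ and queries, in a fixed order, the edges at vertices already reached. If $|Y_W|=j$, the search reaches at most $2j$ vertices. It makes at most $2\Delta j$ queries, exactly $j$ of them successful. So $Y_W$ has at most $\binom{2\Delta j}{j}\le(2e\Delta)^j$ possible values of size $j$. By (F1), $\pi(|Y_W|>t)\le\sum_{j>t}\lambda^{j/4}\le\lambda^{t/4}$.

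For the second claim, bound each minimum by the geometric mean, which is $\lambda^{|W|/2}\lambda^{|Y\setminus W|}/Z$. Fixing $Y\cap W$ fixes the odd vertices of $Y\setminus W$. By (F2) in $G-W$, the sum of $\lambda^{|Y\setminus W|}$ over these $Y$ is at most $Z$. The total is therefore at most $(2\sqrt\lambda)^{|W|}\le\lambda^{|W|/4}$. $\square$

Call an even subgraph *small* if it has at most $2t$ edges. A map $\psi$ from small subgraphs to a vector space over $\mathbb F_2$ is *additive* if $\psi(X\oplus X')=\psi(X)+\psi(X')$ whenever $X$, $X'$ and $X\oplus X'$ are all small. Such a map need not extend to a linear map on $\mathcal E$.

**LEMMA 4.2.** *Let $\psi$ be additive with values in $\mathbb F_2$. Suppose that $\psi$ vanishes on the small members of $\mathcal B$, and that $\psi(X)=1$ for some $X$ with $|X|\le\ell\le t$. Then $\tau(\mathcal B)\ge\frac18\lambda^{\ell-t/4}$.*

*Proof.* For $Y\in\mathcal E$, let $\Psi(Y)$ be the sum of $\psi(K)$ over the small components $K$ of $Y$. By additivity, $\Psi=\psi$ on small subgraphs.

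Suppose $|W|\le t$ and $|Y_W|\le t$. Both $Y_W$ and $Y_W\oplus W$ are small, and both are vertex-disjoint from $Y\setminus Y_W$. Therefore
$$\Psi(Y\oplus W)+\Psi(Y)=\psi(Y_W\oplus W)+\psi(Y_W)=\psi(W). \tag{4.1}$$

Let $S$ be whichever of $\Psi^{-1}(0)$ and $\Psi^{-1}(1)$ has probability at most $1/2$. By Lemma 4.1, $|Y_X|\le t$ with probability at least $1/2$. In that case (4.1) puts $Y$ or $Y\oplus X$ in $S$. Hence $(1+\lambda^{-\ell})\pi(S)\ge1/2$, and $\pi(S)\ge\lambda^\ell/4$.

By (4.1), a move $B$ with $|B|\le t$ changes $\Psi$ only if $|Y_B|>t$. Apply the first part of Lemma 4.1 to these moves and the second part to the others. Averaging over $B$ gives $Q(S)\le\lambda^{t/4}/2$. Theorem 2.2 completes the proof. $\square$

**4.2 Interiors from a bramble.** Let $G$ be embedded as in Theorem 3.1, with face set $\Phi$. We identify subsets of $\Phi$ with vectors in $\mathbb F_2^\Phi$. For $U\subseteq\Phi$, let $\partial U$ be the set of edges with exactly one side in $U$. The linear map $\partial:\mathbb F_2^\Phi\to\mathcal E$ has kernel $\{\emptyset,\Phi\}$. By Euler's formula, its image has codimension $g$.

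Choose small subgraphs $R_1,\dots,R_j$ whose classes form a basis of the subspace of $\mathcal E/\operatorname{im}\partial$ spanned by all small subgraphs. Then $j\le g$. Define a linear map $\rho:\mathbb F_2^\Phi\times\mathbb F_2^j\to\mathcal E$ by
$$\rho(U,a)=\partial U\oplus\bigoplus_ia_iR_i .$$

**LEMMA 4.3.** *Suppose $\ell\le t\le\mathrm{tw}(G)/(2g+4)$. There is an additive map $\Lambda$ into $\mathbb F_2^\Phi\times\mathbb F_2^j$ such that $\rho(\Lambda(X))=X$ for all small $X$, and $\Lambda(\partial\{x\})=(\{x\},0)$ for every face $x$.*

*Proof.* A small $X$ has exactly two preimages under $\rho$, of the form $(U,a)$ and $(\Phi\setminus U,a)$. The vector $a$ depends linearly on the class of $X$.

Fix a bramble from Theorem 2.1. Since $\partial U$ has at most $2t(g+1)$ vertices, some member $N$ of the bramble avoids them. The faces around a vertex of $N$ are all in $U$ or all outside $U$. As $N$ is connected, the same holds for the set of all faces incident with $N$. Two members that avoid $\partial U$ give the same answer, because their union is connected. Let $\Lambda(X)$ be the preimage whose face set contains no face incident with $N$.

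Now let $X$, $X'$ and $X\oplus X'$ be small. The subgraph $X\cup X'\cup\bigcup_iR_i$ has at most $2t(g+2)\le\mathrm{tw}(G)$ vertices, so a single $N$ serves for all three. Then $\Lambda(X)+\Lambda(X')$ is a preimage of $X\oplus X'$ with no face incident with $N$. It therefore equals $\Lambda(X\oplus X')$.

For a face $x$, take $N$ avoiding the at most $\ell$ vertices of $x$. This gives $\Lambda(\partial\{x\})=(\{x\},0)$. $\square$

*Proof of Theorem 3.1.* Let $t=\lfloor\mathrm{tw}(G)/(2g+4)\rfloor$. If $t<\ell$, the claimed bound is less than $1$ and there is nothing to prove. Otherwise take $\Lambda$ from Lemma 4.3.

The vector $(\Phi,0)$ is not a sum of vectors $\Lambda(B)$ with $B\in\mathcal B$ small. Indeed, applying $\rho$ to such a sum would give a linear dependence in $\mathcal B$. So some linear functional $\theta$ vanishes on all these $\Lambda(B)$ and has $\theta(\Phi,0)=1$. Since $(\Phi,0)=\sum_x(\{x\},0)$, some face $x$ has $\theta(\{x\},0)=1$. Apply Lemma 4.2 with $\psi=\theta\circ\Lambda$ and $X=\partial\{x\}$. $\square$

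*Proof of Corollary 3.2.* Join $k+1$ copies of $\Sigma_s$ in a row by bridges attached at distinct corners. No even subgraph uses a bridge. Let $t=\lfloor s/4\rfloor$, and let $\Phi'$ be the set of all unit squares.

Applying Lemma 4.3 in each copy gives an additive map $\Lambda$ into $\mathbb F_2^{\Phi'}$ that sends the boundary of each square $x$ to $\{x\}$. As $|\Phi'|=\dim\mathcal E+k+1$, the images of the small moves span a proper subspace. Take a nonzero functional $\theta$ that vanishes on this subspace. It is nonzero on some square, so Lemma 4.2 applies to $\theta\circ\Lambda$ with $\ell=4$. $\square$

## 5 Fast Cycle Bases

Both constructions use the layering partition of [3, 5]. Fix a root $o$ and a breadth-first search tree $T_0$, and write $|v|=\operatorname{dist}(o,v)$ for the *depth* of $v$. Take a component of the subgraph induced by the vertices of depth at least $i$. Its vertices of depth exactly $i$ form a *cluster* $\Gamma$. We say that the vertices and edges of the component lie *below* $\Gamma$.

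**5.1 Clusters and separators.** The next two lemmas are known [8, 9]. We give proofs of the forms we need.

**LEMMA 5.1.** *Let $\mathcal C$ be a set of cycles spanning $\mathcal E$. Let $S$ be a cluster or a minimal separator, and split it into nonempty parts $S_1$ and $S_2$. Then some cycle of $\mathcal C$ meets both parts.*

*Proof.* There is a set $U$ such that $U$ and $V\setminus U$ are connected and $S$ is the set of outside neighbors of $U$. For a cluster, take the vertices not below it. For a minimal $u$–$v$ separator, take the component of $u$ in $G-S$.

Let $\chi(X)$ be the parity of the number of edges of $X$ between $U$ and $S_1$. Every cycle crosses the cut at $U$ an even number of times, so $\chi$ vanishes on cycles that miss $S_1$ or $S_2$. But some cycle crosses exactly twice, once into each part, and has $\chi=1$. Since $\chi$ is linear, it cannot vanish on $\mathcal C$. $\square$

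**LEMMA 5.2.** *Two vertices of a cluster are at distance at most $3\,\mathrm{tl}(G)$. If $\mathcal E$ is spanned by cycles of length at most $\ell$, then $\mathrm{tl}(G)\le\ell\,\mathrm{tw}(G)/2$.*

*Proof.* Let $u,v$ lie in a cluster at depth $i$. Consider the tree paths from $o$ to $u$ and to $v$, and a $u$–$v$ path below the cluster. They intersect pairwise, so some bag of a decomposition attaining $\mathrm{tl}(G)$ meets all three. That bag has a vertex of depth at least $i$. Its vertices on the two tree paths are therefore within $\mathrm{tl}(G)$ of $u$ and $v$ respectively, and within $\mathrm{tl}(G)$ of each other.

For the second claim, take an edge-minimal chordal supergraph $G'$ with clique number $\mathrm{tw}(G)+1$. Its maximal cliques form a tree decomposition of $G$. By a theorem of Parra and Scheffler [17], the ends of every edge of $G'$ outside $G$ lie in a minimal separator $S$ of $G$ that is a clique of $G'$. By Lemma 5.1, joining the vertices of $S$ at distance at most $\ell/2$ gives a connected graph on $S$. So any two of them are at distance at most $(|S|-1)\ell/2\le\ell\,\mathrm{tw}(G)/2$. $\square$

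**5.2 A basis from bands.** Let $D$ be the larger of $\lceil\log_2n\rceil$ and the greatest distance between two vertices of a cluster. By Lemma 5.2, $D=O(\mathrm{tl}(G)+\log n)$. Put $b=10D$. An edge $uv$ is in *band* $j$ if $jb<\max(|u|,|v|)\le(j+1)b$. It then lies below a unique cluster at depth $jb$.

In each cluster $\Gamma$ at depth $jb>0$, choose a vertex $r_\Gamma$. For $x\in\Gamma$, define a walk from $x$ to $r_\Gamma$, called the *link* of $x$. It climbs $D$ steps in $T_0$, follows a shortest path to the ancestor of $r_\Gamma$ at that depth, and descends to $r_\Gamma$. The two ancestors lie in one cluster, so the link has at most $3D$ edges. Its vertices have depths in $[jb-2D,\,jb]$, so all its edges are in band $j-1$. The link of $o$ is empty.

For $v$ below $\Gamma$, let $P_\Gamma(v)$ be the walk that climbs $T_0$ from $v$ to $\Gamma$ and then follows the link. For an edge $e=uv$ in band $j$, below the cluster $\Gamma$ at depth $jb$, set
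$$B_e=e\oplus P_\Gamma(u)\oplus P_\Gamma(v).$$
This is an even subgraph with at most $26D+1$ edges, and it is empty when $e\in T_0$.

If $e\notin T_0$, then $e\in B_e$, and all other edges of $B_e\setminus T_0$ lie in the preceding band. Hence the $m-n+1$ elements of $\mathcal B=\{B_e:e\notin T_0\}$ are linearly independent. This is the basis of Theorem 3.2, and it is computable in polynomial time.

Let $\mathcal W\subseteq\mathcal E$ consist of the edge sets of closed walks of length at most $10D$. Then $|\mathcal W|\le2n\Delta^{10D}$. We first show that $\mathcal B$ can simulate each member of $\mathcal W$.

**LEMMA 5.3.** *For every $W\in\mathcal W$ and every $f$,*
$$\sum_Y\pi(Y)\big(f(Y)-f(Y\oplus W)\big)^2\le(70D^2)^2\lambda^{-108D}\,\mathcal D(f).$$

*Proof.* The walk $W$ lies in two consecutive bands $j$ and $j+1$, below a single cluster $\Gamma$ at depth $jb$. For each edge $e=uv$ of these bands below $\Gamma$, put $c(e)=e\oplus P_\Gamma(u)\oplus P_\Gamma(v)$. Along a walk $L$ of such edges from $x$ to $y$, the sum telescopes:
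$$\bigoplus_{e\in L}c(e)=L\oplus P_\Gamma(x)\oplus P_\Gamma(y). \tag{5.1}$$
The right side has at most $|L|+46D$ edges, and it equals $L$ when $L$ is closed.

If $e$ is in band $j$, then $c(e)=B_e$. If $e$ is in band $j+1$, then $B_e$ comes from a closed walk made of $e$, some tree edges, and two consecutive links. The links form a walk $L_e$ of length at most $6D$ in band $j$. Since $c$ vanishes on tree edges, (5.1) gives
$$c(e)=\Big(\bigoplus_{e'\in L_e}B_{e'}\Big)\oplus B_e .$$
By (5.1) again, every partial sum of this expression has at most $52D$ edges.

Substitute these expressions into $W=\bigoplus_{e\in W}c(e)$ and discard empty terms. This writes $W$ as a sum of $p\le70D^2$ basis elements. Its partial sums $X_0=\emptyset,X_1,\dots,X_p$ have at most $56D+52D=108D$ edges. Consequently
$$\pi(Y)\le\lambda^{-108D}\min\big(\pi(Y\oplus X_{i-1}),\pi(Y\oplus X_i)\big).$$
By Cauchy–Schwarz, $(f(Y)-f(Y\oplus W))^2\le p\sum_i(f(Y\oplus X_{i-1})-f(Y\oplus X_i))^2$. After averaging over $Y$, each of the $p$ squares contributes at most $\lambda^{-108D}\mathcal D(f)$. $\square$

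Long closed walks can be shortened using members of $\mathcal W$.

**LEMMA 5.4.** *Every closed walk of length greater than $6D$ contains a subwalk of length $6D$ whose ends are at distance at most $4D$.*

*Proof.* Center the subwalk at a deepest vertex $z$ of the closed walk, and call its ends $x$ and $y$. Let $i$ be the least depth on the subwalk. By symmetry, assume it is attained between $x$ and $z$. Then $(|x|-i)+(|z|-i)\le3D$. The ancestors of $x$ and $y$ at depth $i$ lie in one cluster, and $|y|\le|z|$. Hence $\operatorname{dist}(x,y)\le(|x|-i)+D+(|y|-i)\le4D$. $\square$

We will compare $\mathcal M(\mathcal B)$ with the birth-and-death process on polymers [10, 4]. Its Dirichlet form is
$$\mathcal P(f)=\sum_Y\pi(Y)\sum_{K}\big(f(Y)-f(Y\setminus K)\big)^2,$$
where $K$ ranges over the components of $Y$. The following bound is a standard contraction argument.

**LEMMA 5.5.** *Under (2.1), $\operatorname{Var}_\pi(f)\le2\mathcal P(f)$.*

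*Proof.* In this process each component dies at rate $1$, and each polymer $K$ vertex-disjoint from the current state is born at rate $\lambda^{|K|}$. The process is irreducible and reversible for $\pi$. Let $\mathcal L$ be its generator, and suppose $\mathcal Lf=-\gamma f$ with $f$ nonconstant. It suffices to show that $\gamma\ge1/2$.

Let $M>0$ be the maximum of $|f(Y\cup K)-f(Y)|/|K|$ over all births. Changing the sign of $f$ if needed, choose a birth with $f(Y\cup K)-f(Y)=M|K|$. Then
$$-\gamma M|K|=\mathcal Lf(Y\cup K)-\mathcal Lf(Y).$$
On the right, the death of $K$ contributes $-M|K|$. Each transition available in both states contributes at most $0$, by the maximality of $M$. What remains are the births in $Y$ of polymers that meet $K$. By (F3) and $\Delta\lambda\le1/18$, they contribute at most $M|K|\sum_{j\ge3}j(\Delta\lambda)^j\le M|K|/2$. $\square$

*Proof of Theorem 3.2.* Fix a shortest path between each pair of vertices. Given $Y$ and a component $K$, let $W_0$ be an Euler tour of $K$. While $W_i$ has length greater than $6D$, obtain $W_{i+1}$ by replacing the subwalk from Lemma 5.4 with the fixed path between its ends. Each step reduces the length by at least $2D$.

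Suppose the process stops at $W_r$. Put $Y_i=(Y\setminus K)\oplus W_i$ for $i\le r$, and $Y_{r+1}=Y\setminus K$. Then $Y_0=Y$ and $r+1\le m$. For $i\le r$ we have
$$Y_i\oplus Y_{i+1}\in\mathcal W,\qquad \pi(Y)\le\lambda^{2Di}\pi(Y_i).$$

Given $i$ and $Y_i$, the $i$ replaced subwalks determine $Y$, and one vertex then determines $K$. So at most $n(n\Delta^{6D})^i$ pairs $(Y,K)$ lead to a given $Y_i$. By (2.1) and the choice of $D$,
$$n\Delta^{6D}\lambda^{2D}\le n4^{-D}\le1/2 .$$
Applying Cauchy–Schwarz along each sequence and then collecting terms by $i$ and $Y'=Y_i$ gives
$$\mathcal P(f)\le mn\sum_{i\ge0}2^{-i}\sum_{W\in\mathcal W}\sum_{Y'}\pi(Y')\big(f(Y')-f(Y'\oplus W)\big)^2 .$$
With Lemmas 5.3 and 5.5, this yields
$$\operatorname{Var}_\pi(f)\le8mn^2\Delta^{10D}(70D^2)^2\lambda^{-108D}\,\mathcal D(f).$$
Since $n\le2^D$, $\Delta\le1/\lambda$ and $\lambda\le 1/54$, the bound (3.1) is $\lambda^{-O(D)}$. $\square$

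*Proof of Corollary 3.1.* The face boundaries span $\mathcal E$ and split into cycles of length at most $\ell$. The upper bound thus follows from Theorem 3.2 and Lemma 5.2.

Theorem 3.1 gives $\log\tau^*\ge\Omega(\mathrm{tw}(G))-O(1)$. Moreover, the transition graph of any basis is a hypercube of dimension $|\Phi|-1\ge2m/\ell-1$. So $\tau^*=\Omega(n)$ by Theorem 2.2. $\square$

**5.3 Fundamental bases at all temperatures.** We now drop (2.1), and take $\mathcal C$ and $A$ as in Theorem 3.3. The plan is to contract a few edges so that every block has small diameter. Contractions keep loops and parallel edges. If $F$ is a forest, then $X\mapsto X\setminus F$ is a linear bijection from $\mathcal E$ to the cycle space of $G/F$.

**LEMMA 5.6.** *For each integer $w\ge1$, there is a forest $F$ with $|F|\le A/w$ such that any two vertices on a common cycle of $G/F$ are at distance at most $2w$ in $G/F$.*

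*Proof.* For a residue $i$ modulo $w$, let $S$ be the set of vertices with depth congruent to $i$. Start with $F_0=\emptyset$. While some $C\in\mathcal C$ has vertices of $S$ in different components of $(V,F_0)$, add $C$ to $F_0$; here isolated vertices count as components. Each addition reduces the number of components that meet $S$. Therefore
$$|F_0|\le\min\Big(\ell|S|,\ \sum_{C\text{ meets }S}|C|\Big).$$
Each vertex is in $S$ for one residue, and each $C$ meets $S$ for at most $|C|$ residues. So some residue gives $|F_0|\le A/w$. Let $F$ be a spanning forest of this $F_0$.

Let $\mathcal K$ consist of $\{o\}$ and the clusters contained in $S$. By Lemma 5.1, each $\Gamma\in\mathcal K$ is mapped to a single vertex of $G/F$. Let $E_\Gamma$ be the set of edges below $\Gamma$. For $X\in\mathcal E$, all odd vertices of $X\cap E_\Gamma$ lie in $\Gamma$. Its image in $G/F$ thus has at most one odd vertex, and hence none.

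A cycle has no proper nonempty even subgraph. So each cycle of $G/F$ is contained in $E_\Gamma$ or disjoint from it. All edges of the cycle therefore have the same deepest cluster $\Gamma\in\mathcal K$ above them. Their ends are within distance $w$ of $\Gamma$. $\square$

*Proof of Theorem 3.3.* Apply Lemma 5.6 with $w=\lceil\sqrt A/2\rceil$. Let $T'$ be a breadth-first search tree of $G/F$. It restricts to a breadth-first search tree of each block. So two vertices on a common cycle are joined in $T'$ by at most $4w$ edges. Let $\mathcal B$ be the fundamental basis of $T=T'\cup F$, and put
$$R=4w+|F|\le4\sqrt A+4 .$$

Given $X,Y\in\mathcal E$, split $(X\oplus Y)\setminus F$ into cycles of $G/F$. List its edges $e_1,\dots,e_q$ one cycle at a time, in cyclic order, by a rule that depends only on $X\oplus Y$. Set
$$I_i=\{e_1,\dots,e_i\},\qquad N_i=\bigoplus_{e\in I_i}C_e,\qquad X_i=X\oplus N_i,\qquad Y_i=Y\oplus N_i .$$
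Then $X_0=X$ and $X_q=Y$, and consecutive $X_i$ are equal or differ by a basis element.

The set $I_i$ consists of complete cycles and at most one unfinished arc. Adding the path in $T'$ between the ends of that arc gives $N_i\setminus F$, because both are even in $G/F$ and have the same edges outside $T'$. Hence $|N_i\oplus I_i|\le R$.

Since $I_i\subseteq X\oplus Y$, we have $|X\oplus I_i|+|Y\oplus I_i|=|X|+|Y|$. It follows that for $i<q$,
$$\pi(X)\pi(Y)\le\lambda^{-2R-1}\min\big(\pi(X_i),\pi(X_{i+1})\big)\,\pi(Y_i). \tag{5.2}$$
The triple $(X_i,Y_i,e_{i+1})$ determines $X\oplus Y=X_i\oplus Y_i$, then $i$, and then $X$ and $Y$.

Now start from $\operatorname{Var}_\pi(f)=\frac12\sum_{X,Y}\pi(X)\pi(Y)(f(X)-f(Y))^2$. Apply Cauchy–Schwarz along each sequence, use (5.2), and sum over $Y_i$. We obtain $\operatorname{Var}_\pi(f)\le\frac m2\lambda^{-2R-1}\mathcal D(f)$, and (3.1) gives the theorem. $\square$

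## 6 Local Moves

We construct a surface shaped like a ternary tree. A local chain can cross its bottleneck only by passing through states with many long contours at once.

**6.1 The graphs.** Let $h$ be large and odd, and let $\mathcal T$ be the complete ternary tree of height $h$. Take a solid cube of side $h$ for each node and each edge of $\mathcal T$. Glue each edge cube, along two opposite vertical sides, to the cubes of its two nodes, using a different vertical side of a node cube for each incident edge. Do this so that the three top sides form an $h\times3h$ rectangle. The gluing is abstract and need not take place in $\mathbb R^3$.

The boundary is a sphere tiled by unit squares, and $G_h$ is the graph of this tiling. It has degrees at most $5$ and $n=\Theta(3^hh^2)$ vertices. Taking one bag for each cube shows that $\mathrm{tl}(G_h)=O(h)$.

Each $Y\in\mathcal E$ assigns spins $\pm1$ to the faces, up to a global sign, with adjacent spins differing exactly across $Y$. We say that $Y$ *separates* faces of opposite spin. The *value* of a node is the majority spin on the top side of its cube. An edge of $\mathcal T$ is *broken* if its two nodes have different values.

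**LEMMA 6.1.** *If $\lambda$ is below an absolute constant, then for every integer $j\ge1$, the probability that at least $j$ edges are broken is at most $\lambda^{hj/64}$.*

*Proof.* For an edge $uv$ of $\mathcal T$, choose independent uniform faces $x$ and $y$ on the top sides of $u$ and $v$. For a polymer $K$, let $p_{uv}(K)$ be the probability that $K$ separates $x$ from $y$. If $uv$ is broken in $Y$, then $Y$ separates $x$ from $y$ with probability at least $1/2$. In that case the numbers $p_{uv}(K)$ over the components of $Y$ sum to at least $1/2$.

We need two estimates. Call the long lines of faces in the rectangle of $uv$ *rows*, and the short ones *columns*. First, the path that follows the row of $x$ and then the column of $y$ crosses any given edge with probability at most $1/h$. Each edge is interior to at most four rectangles. Hence
$$\sum_{uv}p_{uv}(K)\le4|K|/h. \tag{6.1}$$

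Second, for fixed $x$ and $y$, only $O(i^25^i)$ polymers with $i$ edges separate them. If $i\ge h$, such a polymer uses one of the $O(h^2)$ edges of the rectangle, and (F3) applies. If $i<h$, choose squares of $(i+1)\times(i+1)$ faces in the rectangle containing $x$ and $y$. Some row through the first square is not crossed by $K$, and neither is some column through the second. These lines meet, so $K$ must use an edge inside one of the two squares, and (F3) applies again. Thus, for small $\lambda$,
$$\sum_K\lambda^{|K|/2}p_{uv}(K)\le1/4. \tag{6.2}$$

Fix a set $J$ of $j$ edges of $\mathcal T$. Put $p=\sum_{uv\in J}p_{uv}$ and $\alpha=\frac h8\ln(1/\lambda)$. By (6.1), $e^{\alpha p(K)}\le\lambda^{-|K|/2}$. Expand the product over the components of $Y$, and use (F1), the inequality $e^z-1\le ze^z$, and (6.2):
$$\mathbb E\prod_{K\text{ in }Y}e^{\alpha p(K)}\le\prod_{K}\Big(1+\lambda^{|K|}\big(e^{\alpha p(K)}-1\big)\Big)\le\exp\Big(\alpha\sum_K\lambda^{|K|/2}p(K)\Big)\le e^{\alpha j/4}.$$
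If all of $J$ is broken, the product on the left is at least $e^{\alpha j/2}$. This has probability at most $e^{-\alpha j/4}=\lambda^{hj/32}$. There are at most $3^{(h+1)j}$ choices of $J$, which is at most $\lambda^{-hj/64}$ for small $\lambda$. $\square$

**6.2 The bottleneck.** The *recursive majority* of a leaf is its value. That of any other node is the majority of the recursive majorities of its three children. Fix two children of the root, and let $\Psi(Y)$ be the product of their recursive majorities. This does not depend on the global sign.

**LEMMA 6.2.** *If $B\in\mathcal E$ has at most $h/2$ edges and $\Psi(Y\oplus B)\ne\Psi(Y)$, then at least $h/3$ edges are broken in $Y$.*

*Proof.* Consider the spins defined by $B$. Every top side has, in each direction, a line of faces not crossed by $B$. So all its uncrossed lines have the same spin. Every rectangle has an uncrossed row, so this spin is the same for all nodes, and we take it to be $+1$. With this choice, adding $B$ changes no spin on a top side that has no interior edge in $B$. Hence at most $h/2$ leaves change value.

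Change these leaves one at a time. At some step a single leaf changes one of the two recursive majorities. Then at each of the $h-1$ ancestors of that leaf other than the root, the two children off the path have opposite recursive majorities.

The resulting $h-1$ pairs of subtrees are disjoint. At least $h-1-h/2\ge h/3$ of them contain no changed leaf. Each such pair contains two leaves with different values in $Y$, so the path between those leaves has a broken edge. These paths are edge-disjoint. $\square$

*Proof of Theorem 3.4.* Part 1 follows from Theorem 3.2, since $\mathrm{tl}(G_h)+\log n=O(h)=O(\log n)$.

For part 2, consider the cycle of length $4h$ along which one of the two chosen branches is glued to the root cube. Adding this cycle changes the sign of $\Psi$. So both level sets of $\Psi$ have probability at least $\lambda^{4h}/2$. Let $S$ be one with probability at most $1/2$. Lemmas 6.1 and 6.2 give $Q(S)\le\lambda^{h^2/192}$. By Theorem 2.2,
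$$\tau\ge\tfrac18\lambda^{4h-h^2/192}=n^{\Omega(\log n)} .\qquad\square$$

## 7 Conclusions and Future Work

The slow mixing found in [20] on the torus follows from large treewidth. For planar graphs with bounded degrees and face lengths, at small $\lambda$, treewidth is also the only obstruction to a rapidly mixing basis.

We do not have a matching upper bound on other surfaces, where tree-length can be much larger than treewidth. We also do not know whether Corollary 3.1 holds throughout the range of $\lambda$ in which component sizes have exponential tails. Finally, it would be useful to find a graph parameter that determines $\log\tau^*$ when long faces are allowed. Such a characterization would have to account for the polynomial bound of [11].

## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

[2] N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 131, 2005.

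[3] A. Brandstädt, V. Chepoi, and F. Dragan. Distance approximating trees for chordal and dually chordal graphs. *J. Algorithms*, 30, 1999.

[4] Z. Chen, A. Galanis, L. A. Goldberg, W. Perkins, J. Stewart, and E. Vigoda. Fast algorithms at low temperatures via Markov chains. *Random Structures Algorithms*, 58, 2021.

[5] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European J. Combin.*, 21, 2000.

[6] V. Chepoi, F. Dragan, B. Estellon, M. Habib, and Y. Vaxès. Diameters, centers, and approximating trees of δ-hyperbolic geodesic spaces and graphs. In *Symposium on Computational Geometry*, 2008.

[7] A. Collevecchio, T. M. Garoni, T. Hyndman, and D. Tokarev. The worm process for the Ising model is rapidly mixing. *J. Stat. Phys.*, 164, 2016.

[8] D. Coudert, G. Ducoffe, and N. Nisse. To approximate treewidth, use treelength! *SIAM J. Discrete Math.*, 30, 2016.

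[9] Y. Dourisboure and C. Gavoille. Tree-decompositions with bags of small diameter. *Discrete Math.*, 307, 2007.

[10] R. Fernández, P. A. Ferrari, and N. L. Garcia. Loss network representation of Peierls contours. *Ann. Probab.*, 29, 2001.

[11] S. Ganguly and R. Gheissari. Polynomial mixing for 2D Ising with plus boundary conditions. arXiv:2611.31180, 2026.

[12] M. Gromov. Hyperbolic groups. In *Essays in Group Theory*. Springer, 1987.

[13] H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.*, 28, 2018.

[14] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 22, 1993.

[15] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[16] A. Malacan. Slow and rapid mixing in $\mathbb Z_2$ hyperlattice gauge theory. arXiv:2611.19051, 2026.

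[17] A. Parra and P. Scheffler. Characterizations and algorithmic applications of chordal graph embeddings. *Discrete Appl. Math.*, 79, 1997.

[18] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 58, 1993.

[19] C. Stahl, B. Placke, V. Khemani, and Y. Li. Slow mixing and emergent one-form symmetries in three-dimensional $\mathbb Z_2$ gauge theory. arXiv:2601.06010, 2026.

[20] A. P. Streib and N. Streib. Cycle basis Markov chains for the Ising model. In *Analytic Algorithmics and Combinatorics (ANALCO)*, 2017.
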